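# A Direct Coupling Proof of the Four-Term OOD Transfer Bound for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier Neural Operator is often tested on a distribution and a mesh that it never saw in training. Kawada (2026) bounds the resulting excess risk by four terms, for complexity, discretization, Wasserstein shift and aliasing. We give a short proof of this inequality that changes the mesh and the distribution in one step. It needs no continuum network, layerwise discretization recursion, hidden-state regularity or transport duality. Two of the original explicit constants require correction. The complexity constant needs a dimension factor, and the discretization constant must depend on the labels. We prove the inequality with these corrections, show by counterexample that both are necessary, and show that our dimension factor has the optimal order.

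## 1 Introduction

The weights of a Fourier Neural Operator (FNO) can be used on any sufficiently fine grid (Li et al., 2021). One can therefore train with distribution $\mu$ on mesh $h$ and test with distribution $\nu$ on mesh $h'$. Theorem 1 of Kawada (2026) bounds the excess test risk through four channels:

(i) estimation from a finite sample,

(ii) discretization of Sobolev functions,

(iii) the Wasserstein distance between $\mu$ and $\nu$, and

(iv) aliasing between the two meshes.

The original proof treats the change of distribution by Kantorovich–Rubinstein duality. It treats the change of mesh by comparing each discrete network with a continuum network, layer by layer. That comparison requires Sobolev bounds on all hidden states, which is the strongest assumption of the theorem.

Our observation is that the aliasing term already compares the two discrete networks. Once it has been used, what remains is a single network, on the test mesh, evaluated at two inputs. Its Lipschitz constant controls this difference, so only the data need to be interpolated. The two inputs may come from different distributions, and the same estimate therefore gives the shift term.

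**Contributions.**

(C1) One pointwise inequality yields channels (ii)–(iv) together. The complete proof is Section 5 with the three elementary estimates of Appendix A. It quotes only McDiarmid's inequality.

(C2) The hidden-state assumption is removed, and the activation need only be Lipschitz.

(C3) The original values of $C_1$ and $C_{\rm disc}$ are shown to be false and are corrected. The counterexamples, in Appendix B, play no part in the proof of the bound.

## 2 Related Work and Gap Positioning

The closest work is Kawada (2026), from which we take the statement, the aliasing functional and the Lipschitz envelope. We know of no other proof of the four-term bound. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs.

| Ingredient | Kawada (2026) | This work |
|---|---|---|
| Symmetrization, contraction, concentration | ✓ | ✓ |
| Lipschitz envelope | ✓ | ✓ |
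| Interpolation estimates | for every hidden state | for the data |
| Continuum network | ✓ | — |
| Layerwise discretization recursion | ✓ | — |
| Hidden-state Sobolev bounds | ✓ | — |
| Transport duality | ✓ | — |

Lanthaler et al. (2024) analyze FNO discretization layer by layer. Bartolucci et al. (2023) and Gao et al. (2025) study discrepancies between two discretizations. Subedi and Tewari (2026) transfer risk between grids for Hölder outputs and show that transfer can fail without output regularity. Our example for $C_{\rm disc}$ is an instance of that obstruction.

Wasserstein bounds for Lipschitz operators appear in Lara Benitez et al. (2024) and Guerra et al. (2025). Kawada's shift lemma assumes such a Lipschitz property in $L^2$ for the sampled network. This does not follow from bounds on the weights, because point evaluation is not continuous in $L^2$. We use the grid norm instead.

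Our statistical step is standard (Bartlett and Mendelson, 2002). Its contraction argument is due to Maurer (2016), who extends Meir and Zhang (2003). Maurer also disproves dimension-free contraction for the complexity that Kawada uses, and our first counterexample adapts his to nonlinear FNOs. The interpolation estimates are classical (Canuto et al., 2006).

## 3 Setup

We work in the setting of Kawada (2026). Inputs $a$ and labels $u$ are $H^s$ functions on $\mathbb T^2$, with $s>1$, taking values in $\mathbb R^{d_a}$ and $\mathbb R^{d_u}$. Write $\|\cdot\|$ for the $L^2$ norm, and set
$$
\|f\|_{H^s}^2=\sum_{k\in\mathbb Z^2}(1+|k|^2)^s|\hat f(k)|^2,\qquad
\|f\|_N^2=\frac1{N^2}\sum_{j\in\{0,\dots,N-1\}^2}|f(j/N)|^2 .
$$
Let $I_N$ be trigonometric interpolation on the $N\times N$ grid, with Nyquist coefficients split evenly when $N$ is even. Discrete Parseval gives $\|I_Nf\|\le\|f\|_N$. The two meshes are $h=1/N$ and $h'=1/N'$, and $u_h=I_Nu$.

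**Networks.** A member of $\mathcal G=\mathcal G_{K,L,W}$ consists of a pointwise lifting $\mathcal P_{\rm in}$, then $L$ layers $v\mapsto\sigma(W_tv+\mathcal K_tv+b_t)$ of width $W$, then a pointwise readout $\mathcal P_{\rm out,2}\,\sigma(\mathcal P_{\rm out,1}v)$. The map $W_t$ is pointwise. The map $\mathcal K_t$ multiplies each discrete Fourier coefficient with $\|k\|_\infty\le K$ by a matrix and discards the others. Throughout, $K<\min(N,N')/2$.

The prediction $G_h(a)$ is the reconstructed output of $G$ on the mesh-$h$ samples of $a$. Following Kawada's realization convention, it is taken after the projection $\Pi_{\le K}$ onto the retained modes. Predictions thus lie in a space $V$ of real dimension
$$
D=d_u(2K+1)^2 .
$$

**Risks.** On the predictions and labels that occur, the loss satisfies $0\le\ell\le R_\ell$ and
$$
|\ell(y,u)-\ell(y',u')|\le L_\ell\big(\|y-y'\|+\|u-u'\|\big).
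$$
Let $\mathcal E_{\rho,h}(G)=\mathbb E_{(a,u)\sim\rho}\,\ell(G_h(a),u_h)$. The empirical risk $\widehat{\mathcal E}_{\mu,h}$ averages the same loss over $n$ independent samples $z_i=(a_i,u_i)\sim\mu$. The distance $W_{1,d}(\mu,\nu)$ is the infimum of $\mathbb E\,d(z,z')$ over couplings of $\mu$ and $\nu$, where
$$
d\big((a,u),(a',u')\big)=\|a-a'\|+\|u-u'\|.
$$

**Complexity.** Let $\varepsilon_i,\varepsilon_{ij}$ be independent uniform signs. Fix an orthonormal basis $(\phi_j)$ of $V$ and put $\xi_i=\sum_j\varepsilon_{ij}\phi_j$. Kawada's complexity and the coordinatewise complexity of Maurer (2016) are
$$
\mathfrak R_n=\mathbb E_\varepsilon\sup_{G}\frac1n\Big\|\sum_i\varepsilon_iG_h(a_i)\Big\|,\qquad
\mathfrak R_n^{\rm co}=\mathbb E_\xi\sup_{G}\frac1n\sum_i\langle\xi_i,G_h(a_i)\rangle .
$$
Bounding each of the $D$ coordinates separately gives $\mathfrak R_n^{\rm co}\le D\,\mathfrak R_n$. Predictions depend continuously on finitely many weights, so all our suprema are measurable.

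**Aliasing.** Define
$$
\Delta_G(a)=\|G_h(a)-G_{h'}(I_Na)\|,\qquad
\overline{\mathcal A}_{\mu,\nu}=\sup_G\big(\mathbb E_\mu\Delta_G+\mathbb E_\nu\Delta_G\big).
$$
These are Kawada's quantities. The projection and mesh-transfer maps applied to the predictions in the original definition act as the identity on $V$.

**Assumption 1** (Bounded data and weights).

(S1) *Almost surely under $\mu$ and $\nu$, $\|a\|_{H^s}\le B_x$ and $\|u\|_{H^s}\le B_y$.*

(S2) *Each $W_t$ and $\mathcal K_t$ has operator norm at most $M_\theta$. The lifting and readout norms are bounded over $\mathcal G$.*

(S3) *The activation is $B_\sigma$-Lipschitz.*

Kawada also assumes a smooth activation and a bound $C_{\rm hid}$ on the $H^s$ norms of all hidden states. We use neither. We keep the original Lipschitz envelope
$$
L_G=B_\sigma(2B_\sigma M_\theta)^L\,\sup_{\mathcal G}\|\mathcal P_{\rm out,2}\|\,\|\mathcal P_{\rm out,1}\|\,\|\mathcal P_{\rm in}\| .
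$$

## 4 Main Theorem

Let $\hat G\in\mathcal G$ satisfy $\widehat{\mathcal E}_{\mu,h}(\hat G)\le\inf_G\widehat{\mathcal E}_{\mu,h}(G)+\varepsilon_{\rm erm}$.

**Theorem 1** (Four-term transfer bound). *Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal E_{\nu,h'}(\hat G)-\inf_{G\in\mathcal G}\mathcal E_{\nu,h'}(G)\le{}& C_1\mathfrak R_n+C_2(h^s+h'^s)+C_3W_{1,d}(\mu,\nu)\\
&+C_4\overline{\mathcal A}_{\mu,\nu}+C_5\sqrt{\frac{\log(1/\delta)}n}+\varepsilon_{\rm erm},
\end{aligned}\tag{1}
$$
*where*
$$
C_1=4DL_\ell,\quad C_2=2L_\ell C_{\rm disc},\quad C_3=2L_\ell(1+L_G),\quad C_4=2L_\ell,\quad C_5=4R_\ell .
$$
*Here $C_{\rm disc}=c_s(1+c_s)L_GB_x+c_sB_y$, and $c_s$ depends only on $s$. The term $C_1\mathfrak R_n$ may be replaced by $4L_\ell\mathfrak R_n^{\rm co}$.*

Inequality (1) is Kawada's, with the same expressions for $C_2,\dots,C_5$. The original proposes $C_1=4L_\ell$, which our theorem justifies for $\mathfrak R_n^{\rm co}$. Its appendix proposes $C_{\rm disc}=C_{\rm Sob}C_{\rm hid}\sum_{j<L}(2B_\sigma M_\theta)^j$, which does not involve the labels. Neither value can be used in (1).

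**Proposition 1** (Necessity of the corrections). *The following hold even under all of Kawada's assumptions.*

(a) *With $C_1=4L_\ell$ and $C_5=4R_\ell$, inequality (1) can fail with probability one, for either formula for $C_{\rm disc}$. This happens for scalar fields and the loss $\|y-u\|$.*

(b) *If Theorem 1 holds with $C_1=\gamma(D)L_\ell$, then $\gamma(D)\ge(D-320)/1536$ whenever $64$ divides $D$.*

(c) *Theorem 1 is false for any mesh-independent $C_{\rm disc}$ that does not depend on the labels.*

## 5 Proof Roadmap and Main Reduction

Replacing the test risk by the training risk, once for $\hat G$ and once in the infimum, gives
$$
\mathcal E_{\nu,h'}(\hat G)-\inf_G\mathcal E_{\nu,h'}(G)\le
\underbrace{\mathcal E_{\mu,h}(\hat G)-\inf_G\mathcal E_{\mu,h}(G)}_{\Gamma_{\rm gen}}
+2\underbrace{\sup_G\big|\mathcal E_{\mu,h}(G)-\mathcal E_{\nu,h'}(G)\big|}_{\Gamma_{\rm tr}} .\tag{2}
$$

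We use three standard estimates, proved in Appendix A. The first says that a sampled network is Lipschitz in its grid norm:
$$
\|G_{h'}(f)-G_{h'}(g)\|\le L_G\|f-g\|_{N'} .\tag{3}
$$
The second is contraction. With $\ell_G(a,u)=\ell(G_h(a),u_h)$,
$$
r:=\mathbb E_\varepsilon\sup_G\frac1n\sum_i\varepsilon_i\ell_G(z_i)\le2L_\ell\mathfrak R_n^{\rm co}.\tag{4}
$$
The third describes sampling on any mesh $h=1/N$:
$$
\|I_Nf-f\|\le c_sh^s\|f\|_{H^s},\qquad
\|f\|_N\le\|f\|+c_sh^s\|f\|_{H^s},\qquad
\|I_Nf\|_{H^s}\le c_s\|f\|_{H^s}.\tag{5}
$$

**Lemma 1** (Estimation). *Put $t=R_\ell\sqrt{\log(1/\delta)/n}$. With probability at least $1-\delta$,*
$$
\Gamma_{\rm gen}\le4L_\ell\mathfrak R_n^{\rm co}+4t+\varepsilon_{\rm erm}.
$$

*Proof.* Drop the subscripts $\mu,h$. Fix a nonrandom $\bar G$ with $\mathcal E(\bar G)\le\inf_G\mathcal E(G)+t$, and set
$$
Z=\sup_G(\mathcal E-\widehat{\mathcal E})(G)+(\widehat{\mathcal E}-\mathcal E)(\bar G)-2r .
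$$
The definition of $\hat G$ gives $\Gamma_{\rm gen}\le Z+2r+t+\varepsilon_{\rm erm}$. For an independent copy $(z_i')$ of the sample, Jensen's inequality and the symmetry $z_i\leftrightarrow z_i'$ give
$$
\mathbb E\sup_G(\mathcal E-\widehat{\mathcal E})(G)\le\mathbb E\sup_G\frac1n\sum_i\varepsilon_i\big(\ell_G(z_i')-\ell_G(z_i)\big)\le2\,\mathbb Er .
$$
Hence $\mathbb EZ\le0$.

McDiarmid's inequality (1989) concerns a function of $n$ independent variables that changes by at most $b$ when one variable is changed. With probability at least $1-\delta$, such a function exceeds its mean by at most $b\sqrt{(n/2)\log(1/\delta)}$. For $Z$ we may take $b=(1+1+2)R_\ell/n$, so $Z\le2\sqrt2\,t\le3t$ with that probability. Now apply (4). ∎

**Lemma 2** (Joint transfer of mesh and distribution).
$$
\Gamma_{\rm tr}\le L_\ell\Big[\overline{\mathcal A}_{\mu,\nu}+(1+L_G)W_{1,d}(\mu,\nu)+C_{\rm disc}(h^s+h'^s)\Big].
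$$

*Proof.* Fix $G$ and two pairs $z=(a,u)$ and $z'=(a',u')$ that satisfy the bounds in (S1). Insert $G_{h'}(I_Na)$ between the two predictions. By (3),
$$
\|G_h(a)-G_{h'}(a')\|\le\Delta_G(a)+L_G\|I_Na-a'\|_{N'} .
$$
Only the data remain to be estimated. By (5),
$$
\begin{aligned}
\|I_Na-a'\|_{N'}&\le\|I_Na-a'\|+c_sh'^s\|I_Na-a'\|_{H^s}\\
&\le\|a-a'\|+c_sB_xh^s+c_s(1+c_s)B_xh'^s,\\
\|u_h-u'_{h'}\|&\le\|u-u'\|+c_sB_y(h^s+h'^s).
\end{aligned}
$$
Since the loss is Lipschitz,
$$
\big|\ell(G_h(a),u_h)-\ell(G_{h'}(a'),u'_{h'})\big|
\le L_\ell\Big[\Delta_G(a)+(1+L_G)\,d(z,z')+C_{\rm disc}(h^s+h'^s)\Big].
$$
Integrate against a coupling of $\mu$ and $\nu$. Then take the infimum over couplings and the supremum over $G$. ∎

**Combination.** Lemmas 1 and 2 bound the two terms in (2), which gives the version of Theorem 1 with $4L_\ell\mathfrak R_n^{\rm co}$. Inequality (1) follows from $\mathfrak R_n^{\rm co}\le D\,\mathfrak R_n$. ∎

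## 6 Limitations and Scope

We do not recover the original values of $C_1$ and $C_{\rm disc}$, and Proposition 1 shows that no proof can. As in the original theorem, $L_G$ may be exponential in the depth, and $\mathfrak R_n$ and $\overline{\mathcal A}_{\mu,\nu}$ appear unevaluated. A decay rate for the aliasing term is a separate question, for which hidden-state regularity remains useful.

**Open problem.** The example for Proposition 1(b) has many output channels. For scalar fields and fixed width, the example for part (a) shows that $C_1$ must grow with $K$, but we have not determined the optimal rate.

## A Constant-Level Derivations

### A.1 Lipschitz envelope on a grid: proof of (3)

The retained modes are distinct modulo $N'$. By discrete Parseval, $\mathcal K_t$ therefore has norm at most $M_\theta$ for $\|\cdot\|_{N'}$. Pointwise maps keep their Lipschitz constants in this norm, so each layer is $2B_\sigma M_\theta$-Lipschitz. Compose the layers with the lifting and readout, and use $\|\Pi_{\le K}I_{N'}v\|\le\|v\|_{N'}$. ∎

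### A.2 Contraction: proof of (4)

This is Maurer's argument. For $y\in V$, the variable $X=\langle\xi_i,y\rangle$ has $\mathbb EX^2=\|y\|^2$ and $\mathbb EX^4\le3\|y\|^4$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then gives $\|y\|\le2\,\mathbb E|X|$. Thus, for any bounded $F:\mathcal G\to\mathbb R$,
$$
\begin{aligned}
\mathbb E_{\varepsilon_i}\sup_G\big[F(G)+\varepsilon_i\ell_G(z_i)\big]
&=\tfrac12\sup_{G,G'}\big[F(G)+F(G')+\ell_G(z_i)-\ell_{G'}(z_i)\big]\\
&\le\tfrac12\,\mathbb E_{\xi_i}\sup_{G,G'}\big[F(G)+F(G')+2L_\ell|\langle\xi_i,G_h(a_i)-G'_h(a_i)\rangle|\big]\\
&=\mathbb E_{\xi_i}\sup_G\big[F(G)+2L_\ell\langle\xi_i,G_h(a_i)\rangle\big].
\end{aligned}
$$
The last step drops the absolute value by the symmetry between $G$ and $G'$, and uses that $-\xi_i$ has the law of $\xi_i$. Apply this for $i=1,\dots,n$ in turn, with $F$ the sum of the other $n-1$ terms. ∎

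### A.3 Sampling: proof of (5)

Write $f=p+g$, where $p$ contains the modes with $\|k\|_\infty<N/2$. Then $I_Np=p$ and $\|p\|_N=\|p\|\le\|f\|$.

Let $\Lambda=\mathbb Z^2\cap(-N/2,N/2]^2$. A frequency $k+Nm$ of $g$, with $k\in\Lambda$ and $m\in\mathbb Z^2$, has length at least $\frac N2\max(1,\|m\|_\infty)$. Discrete Parseval and Cauchy–Schwarz in $m$ give
$$
\|g\|_N^2=\sum_{k\in\Lambda}\Big|\sum_m\hat g(k+Nm)\Big|^2\le\kappa^2h^{2s}\|f\|_{H^s}^2,\qquad
\kappa^2=4^s\sum_{m\in\mathbb Z^2}\max(1,\|m\|_\infty)^{-2s}.
$$
The constant $\kappa$ is finite because $s>1$. Also $\|g\|\le(2h)^s\|f\|_{H^s}\le\kappa h^s\|f\|_{H^s}$.

Every frequency of $I_Ng$ satisfies $1+|k|^2\le N^2$, and $\|I_Ng\|\le\|g\|_N$. Hence
$$
\|I_Nf-f\|\le\|g\|_N+\|g\|,\qquad
\|f\|_N\le\|f\|+\|g\|_N,\qquad
\|I_Nf\|_{H^s}\le\|f\|_{H^s}+N^s\|g\|_N .
$$
This proves (5) with $c_s=2\kappa$. ∎

## B Counterexamples (Proposition 1)

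Take $s=2$, $L=1$, $\sigma=\tanh$ and $d_a=d_u=W$. Let $\mathcal G$ contain all networks whose linear maps have norm at most $1$ and whose bias is a constant of norm at most $\beta$. Write $T=(W_0+\mathcal K_0)\mathcal P_{\rm in}$, so that $\|T\|\le2$.

In each example $\mu=\nu$, the label is a Lipschitz function of the input, and either $N=N'$ or $a=0$. The shift and aliasing terms therefore vanish. There are finitely many inputs, all trigonometric polynomials, so the hidden states are bounded in $H^2$. By (5), their interpolants are bounded uniformly in the mesh. Kawada's additional assumptions thus hold.

### B.1 The value $C_1=4L_\ell$ fails

We adapt the example of Maurer (2016, Section 6). Let $W=\beta=1$, $K=2n$, $N=N'>2K$ and $\tau=n^{-1/4}$. The data are
$$
a=\sqrt2\,\tau\cos(2\pi Jx_1),\qquad u=0,
$$
with $J$ uniform on $\{1,\dots,2n\}$. Take $\ell(y,u)=\|y-u\|$, so that $L_\ell=R_\ell=1$.

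Every prediction has the form $G_h(a)=\Pi_{\le K}I_N\psi(Ta)$ for a scalar function $\psi$ with $|\psi|,|\psi'|\le1$ and $|\psi''|\le2$. The function $Ta$ is a sinusoid of amplitude at most $2\sqrt2\,\tau$. Taylor's theorem gives
$$
\|G_h(a)-\psi(0)-\psi'(0)Ta\|\le8\tau^2 .
$$
Consequently
$$
\mathfrak R_n\le\frac1n\mathbb E_\varepsilon\Big|\sum_i\varepsilon_i\Big|+\frac2n\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_ia_i\Big\|+8\tau^2\le\frac{11}{\sqrt n}.
$$

Define $\hat G$ by $W_0=b_0=0$, lifting and readout weights equal to $1$, and $\mathcal K_0$ the projection onto the retained frequencies absent from the sample. Its empirical risk is zero. At least half of the values of $J$ are unseen, so its test risk is at least $(\tau-8\tau^2)/2$. The zero network has test risk zero.

For every sample, the left side of (1) is therefore at least $\frac12n^{-1/4}-4n^{-1/2}$. Choose $N$ so large that the discretization term is at most $n^{-1/2}$. The right side is then at most $\big(45+4\sqrt{\log(1/\delta)}\big)n^{-1/2}$, which is smaller for large $n$. ∎

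### B.2 The order $D$ is optimal

We encode subsets by well-separated vectors, a device used by Feldman (2016) and Magen and Shamir (2023). Let $m$ be even, $W=D=32m$, $K=\beta=0$, $N=N'$ and $n=m^2/2$. Identify constant functions with vectors in $\mathbb R^D$. For small $\tau>0$, the data are
$$
a=6\tau(e_p+e_{m+q}),\qquad u=\tau e_q,
$$
with $(p,q)$ uniform on $\{1,\dots,m\}^2$. Let $S_p$ be the set of $q$ for which $(p,q)$ occurs in the sample.

For each $p\le m$ and $S\subseteq\{1,\dots,m\}$, draw $w_{p,S}$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Let $M$ be the $D\times m$ matrix with columns $w_{p,S_p}$. Hoeffding's bound $\mathbb P(\sum_j\varepsilon_jx_j>\lambda)\le e^{-\lambda^2/(2|x|^2)}$ gives two estimates.

- The probability that some two of the vectors $w_{p,S}$ are at distance less than $1$ is at most $16^me^{-D/8}$.
- The unit spheres of $\mathbb R^m$ and $\mathbb R^D$ have $\frac14$-nets of sizes at most $9^m$ and $9^D$, and $\|M\|\le2\max\langle Mx,y\rangle$ over these nets (Vershynin, 2018, Chapter 4). Hence $\mathbb P(\|M\|>6)\le9^{m+D}e^{-9D/2}$.

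These probabilities sum to less than $1/4$. By Fubini's theorem we can fix $1$-separated vectors $w_{p,S}$ such that $\|M\|\le6$ with probability above $3/4$ over the sample. Define
$$
\ell(y,u)=\max_{p,\,S,\,q\notin S}\big(\tau-\|y-\tau w_{p,S}\|-\|u-\tau e_q\|\big)_+ .
$$
Then $L_\ell=1$, $R_\ell=\tau$, $\ell(0,\cdot)=0$ and $\ell(\tau w_{p,S},\tau e_q)=\tau\mathbf 1_{\{q\notin S\}}$.

On the data, every network agrees with a linear map of norm at most $2$, up to a uniform error $O(\tau^3)$. Hence $\mathfrak R_n\le24\tau/m+O(\tau^3)$.

When $\|M\|\le6$, let $\hat G$ have $W_0=[M\ \ 0]/6$, $\mathcal K_0=0$ and identity lifting and readout matrices. Otherwise let $\hat G=0$. In the first case $\hat G$ predicts $\tau w_{p,S_p}+O(\tau^3)$, so its excess test risk is at least $\tau/2-O(\tau^3)$. In both cases we may take $\varepsilon_{\rm erm}=O(\tau^3)$.

Apply (1) with $\delta=1/2$, let $N\to\infty$, divide by $\tau$, and let $\tau\to0$. This gives $\frac12\le(24\gamma(D)+5)/m$, which is the claim. ∎

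### B.3 The discretization constant must involve the labels

Let $W=\beta=1$, $K=0$, $N'=3N$ and $\ell(y,u)=\|y-u\|$. Use the single data point $a=0$, $u=\frac12\cos(2\pi Nx_1)$. Then $u_h=\frac12$ and $u_{h'}=u$.

The available predictions are the constants of absolute value at most $\tanh(\tanh1)$, which exceeds $\frac12$. Every empirical risk minimizer therefore predicts $\frac12$, and its excess test risk is $\sqrt{3/8}-\sqrt{1/8}>\frac14$.

On the other hand, $D=1$ and $\mathfrak R_n\le n^{-1/2}$, and we may take $R_\ell=2$ and $B_x=C_{\rm hid}=1$. If $C_{\rm disc}$ depends on neither the mesh nor the labels, the right side of (1) tends to zero as $n,N\to\infty$. ∎
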